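# A SHARP NEIGHBORHOOD THRESHOLD FOR THE HOMOGENEOUS MODEL OF $P_*$-NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The homogeneous model of Andersen and Ye does not inherit the $P_*(\kappa)$-property from a complementarity problem. We ask when the model can be used nevertheless. Consider iterates whose complementarity products are at least $\beta<1$ times their mean $\mu$, and whose residual is $\mu$ times a fixed positive vector. Such iterates can reach a solution of every solvable continuous $P_*(\kappa)$-problem in $n\ge2$ variables if and only if
$$\beta<\frac{n+1}{n+4\kappa(n-1)} .$$
For fixed $\kappa>0$ and large $n$, no neighborhood that bounds the products on both sides by constant multiples of $\mu$ has this property. Below the threshold, given $\kappa$ and a scaled Lipschitz condition, we construct a Newton algorithm whose iterates stay in the neighborhood. It needs $O(\sqrt n\,\ln^{3/2}n\,\ln(1/\varepsilon))$ steps to reduce the gap by a factor $\varepsilon$, when $\kappa$, the smoothness constant and the relative distance of $\beta$ from the threshold and from 1 are fixed.

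**Keywords:** $P_*$-nonlinear complementarity problem, homogeneous model, wide neighborhood, interior-point algorithm, polynomial complexity.

## 1. INTRODUCTION

The homogeneous model lets an interior-point method start without a feasible point and without a bound on the solution, at the cost of one additional variable $\tau$. It was introduced for linear programming by Ye, Todd and Mizuno [13]. Andersen and Ye [2] extended it to the monotone nonlinear complementarity problem (NCP). Their analysis rests on the fact that the augmented transformation $\psi$ of a monotone function $f$ is again monotone.

The $P_*(\kappa)$-matrices of Kojima et al. [5] and the $P_*(\kappa)$-functions of Jansen et al. [4] and Lešaja [7] are the standard extension of the monotone class. For them the corresponding fact is false, an observation that [7] credits to Peng et al. Two responses are known. Lešaja [7] assumes that $\psi$ itself is a $P_*(\kappa)$-function and analyzes a long-step algorithm in the wide neighborhood $\mathcal N_\infty^-(\beta)$. Yoshise [14] constructs a different homogeneous model which preserves the $P_*$-property.

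In this paper we keep the model and the neighborhood of [7] and assume the $P_*(\kappa)$-property only for $f$. Does the neighborhood still lead to a solution? The answer depends on its width. For positive residuals, it does so for all solvable continuous $P_*(\kappa)$-problems exactly when
$$\beta<\beta^*:=\frac{n+1}{n+4\kappa(n-1)}$$
(Theorem 4.5). Above $\beta^*$ the neighborhood may contain no point with a small gap. At $\beta^*$ it may signal infeasibility for a solvable problem.

In particular, the central path of the model can break off as soon as $\kappa>1/(4(n-1))$, and for every $\kappa>0$ the usual short-step neighborhoods fail in high dimension. The one-sided wide neighborhood, normally chosen for practical speed, is here needed for convergence.

Our second objective is to reach the threshold with a polynomial algorithm under a scaled Lipschitz condition (Theorem 6.4). For a linear complementarity problem (LCP) and $\beta\le\frac12\min\{1,\beta^*\}$, the number of Newton steps is of order $(1+4\kappa)^2\sqrt n$, up to logarithmic factors. The corresponding factor in [7] is $(1+4\kappa)^3n$, under the assumption on $\psi$. For recent full-Newton-step infeasible methods it is $(1+\kappa)^2n$, from a starting point that dominates a solution [6]. Methods that do not use the homogeneous model solve the LCP with a better dependence on $\kappa$; see [5] and Ma, Végh and Vladu [8]. We do not improve their bounds.

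The algorithm follows a level curve on a two-dimensional surface of centers. The gap is allowed to increase along the way, and the complexity bound comes from the area of a region that contains the curve.

Several ingredients are borrowed. Surfaces of centers were studied by Mizuno, Todd and Ye [10], and regularized central paths for $P_*$-problems by Zhao and Li [15]. Raising weights within a fixed budget to shorten a path is an idea of Mądry [9]. Exponents of the form $1+1/\ln n$ are familiar from Nemirovski and Yudin [11]. The walk through a triangulation is the classical device of simplicial continuation [1, 3].

Section 2 describes the problem and the model. Section 3 shows that narrow neighborhoods fail, and Section 4 that wide ones succeed. The algorithm is stated in Section 5 and analyzed in Section 6.

## 2. PROBLEM

Let $n\ge2$ and let $f:R^n_+\to R^n$ be continuous. We consider
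$$(NCP)\qquad s=f(x),\quad (x,s)\ge0,\quad x^Ts=0 .$$
We write $e$ for a vector of ones, $X$ for the diagonal matrix of $x$, and $\|\cdot\|$ for the Euclidean norm. Given $\kappa\ge0$, put
$$K=1+4\kappa,\qquad m=1+K(n-1),\qquad N=n+1,\qquad\text{so that}\quad\beta^*=N/m .$$

The function $f$ is a $P_*(\kappa)$-function if, for all $x,x'\ge0$, the products $\pi_i=(x_i-x_i')(f_i(x)-f_i(x'))$ satisfy
$$\sum_{i=1}^n\pi_i+4\kappa\sum_{i=1}^n\max\{\pi_i,0\}\ge0 .\tag{2.1}$$
A matrix $A$ is a $P_*(\kappa)$-matrix if the products $\pi_i=h_i(Ah)_i$ satisfy (2.1) for all $h\in R^n$. The constant $m$ enters through the following lemma.

**Lemma 2.1.** *Let $\pi$ satisfy (2.1), and let $\pi_i\le p-b_i+c_i$ for all $i$, where $p,b_i,c_i\ge0$. Then*
$$\sum b_i\le mp+K\sum c_i .$$

**Proof:** If all $\pi_i$ are positive, summation gives $\sum b_i\le np+\sum c_i$. Otherwise at most $n-1$ of them are positive, and (2.1) gives
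$$0\le np-\sum b_i+\sum c_i+4\kappa\Big((n-1)p+\sum c_i\Big).\qquad ♦$$

For $z=(x,\tau)$ with $\tau>0$, the augmented transformation of [2] is
$$\psi(z)=\big(\tau f(x/\tau),\ -x^Tf(x/\tau)\big).$$
It is positively homogeneous of degree one, and $z^T\psi(z)=0$. The homogeneous model is the complementarity problem for $\psi$, with slack vector $y=(s,\sigma)$.

In the algorithm of [7], the gap $\mu=z^Ty/N$ and the residual $y-\psi(z)$ decrease by the same factor at each step [7, (4.3)–(4.4)]. Its iterates therefore belong to
$$\mathcal N(\beta,r)=\{(z,y)>0:\ Zy\ge\beta\mu e,\ \ y-\psi(z)=\mu r\},\tag{2.2}$$
where $r$ is determined by the starting point. For $\beta=1$ this set is the central path.

**We assume throughout that $r>0$.** This holds whenever the initial slack is large enough. Multiplying the residual equation by $z$ gives
$$r^Tz=N,\tag{2.3}$$
so $z$ is bounded on $\mathcal N(\beta,r)$. The pair $(\hat x,\hat s)=(x/\tau,s/\tau)$ satisfies
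$$\hat x^T\hat s\le N\mu/\tau^2,\qquad \hat s_i-f_i(\hat x)=\mu r_i/\tau .\tag{2.4}$$
Thus the model solves NCP if $\mu\to0$ while $\tau$ stays away from zero.

## 3. NARROW NEIGHBORHOODS

One linear problem gives all of our negative results. Let $\kappa>0$ and define $f(x)=Mx$ by
$$f_1(x)=-\frac{x_2+\dots+x_n}{n},\qquad f_j(x)=\frac{x_1}{Kn}\quad(j=2,\dots,n).\tag{3.1}$$
The products $\pi_i=h_i(Mh)_i$ satisfy $\pi_1+K\sum_{j\ge2}\pi_j=0$. All weights in this identity lie in $[1,K]$, so (2.1) holds and $M$ is a $P_*(\kappa)$-matrix.

The point $(1,0,\dots,0)$ is a strictly complementary solution. All components of $\psi(e)$ are less than 1, so the standard starting point $z=y=e$ gives $r>0$. The assumption of [7] does not hold, because $\partial\psi_N/\partial\tau=x^TMx/\tau^2<0$ for $x>0$.

**Theorem 3.1.** *Let $f$ be given by (3.1), let $r>0$ and $0<\beta\le1$, and put $C=4\kappa n\|r\|_\infty^2$. Every point of $\mathcal N(\beta,r)$ has the following properties.*

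*(i) If $\beta>\beta^*$, then $\mu\ge(\beta m-N)/C>0$.*

*(ii) If $\beta=\beta^*$, then $\tau\le C\mu/r_N$ and $\sigma\ge\beta r_N/C$.*

*(iii) For every $\beta$, we have $\tau\sigma/\mu\ge4\kappa(n-1)\beta-C\mu$.*

**Proof:** Sums over $j$ run from 2 to $n$. We have $s_i=(Mx)_i+\mu r_i$. From $s_1>0$ we get $\sum x_j\le n\mu r_1$, and hence $4\kappa\sum r_jx_j\le C\mu$. The weighted identity for the products and (2.3) give
$$\beta m\mu\le x_1s_1+K\sum x_js_j=\mu\Big(r_1x_1+K\sum r_jx_j\Big)\le\mu(N-r_N\tau+C\mu).$$
Therefore
$$\beta m+r_N\tau\le N+C\mu .\tag{3.2}$$
This proves (i), and together with $\tau\sigma\ge\beta\mu$ it proves (ii). Finally,
$$\tau\sigma=\mu r_N\tau-x^TMx\ge4\kappa\sum(x_js_j-\mu r_jx_j)\ge4\kappa(n-1)\beta\mu-C\mu^2.\qquad ♦$$

In case (ii), $\mu\to0$ forces $\tau\to0$ with $\sigma$ bounded away from zero. For a monotone problem this outcome certifies infeasibility [2]. Here the certificate would be false.

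By (iii), a neighborhood that imposes $\beta\mu e\le Zy\le\Gamma\mu e$ contains no points with small gap when $\Gamma<4\kappa(n-1)\beta$. This includes the short-step neighborhood $\|Zy-\mu e\|\le\theta\mu$, $\theta<1$, once $4\kappa(n-1)>(1+\theta)/(1-\theta)$.

The failure persists under perturbation of the data. Recall that the algorithm of [7], with centering parameter $\gamma$, satisfies $\mu_{k+1}\ge\gamma\mu_k$.

**Corollary 3.2.** *Let $\beta^*<\beta<1$ and $0<\gamma<1$. Consider any LCP whose data are sufficiently close to $(M,0)$, with the starting point $z=y=e$. Every sequence of iterates in the corresponding set (2.2) with $\mu_{k+1}\ge\gamma\mu_k$ has its gap bounded away from zero.*

**Proof:** Let $r$ be the residual vector of (3.1) at this starting point, and fix $0<\bar\mu<\min\{1,(\beta m-N)/C\}$. The proof of (3.2) used only the relations
$$z\ge0,\qquad r^Tz=N,\qquad x_i\big((Mx)_i+\mu r_i\big)\ge\beta\mu\quad(i\le n).$$
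Hence they have no solution with $\mu\in[\gamma\bar\mu,\bar\mu]$. Since $r>0$, compactness shows that the same is true for nearby data. The sequence starts at $\mu_0=1$ and cannot jump over this interval. ♦

The corollary covers the matrices $M+tI$ with small $t>0$. These are $P$-matrices in $P_*(\kappa)$, so the failure also occurs for problems with a unique solution.

## 4. WIDE NEIGHBORHOODS

Let $f$ be a continuous $P_*(\kappa)$-function and let $0<\beta<\bar\beta:=\min\{1,\beta^*\}$.

It suffices to treat $r=e$. Indeed, the substitution $z_i'=r_iz_i$, $y_i'=y_i/r_i$ preserves the products and turns $r$ into $e$. It replaces $f$ by $x\mapsto r_N^{-1}R^{-1}f(r_NR^{-1}x)$, where $R=\mathrm{diag}(r_1,\dots,r_n)$, and this is again a $P_*(\kappa)$-function.

Define
$$\eta=\frac18\min\Big\{\frac12,\,1-\frac\beta{\bar\beta}\Big\},\quad B=\frac{\max\{m,N\}}{1-8\eta},\quad T=(1-2\eta)B,\quad\delta=\frac{\eta}{\ln(2N)} .\tag{4.1}$$
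Then $N/B\ge\beta$ and $Kn/2\le B\le3Kn$. For $z=(x,\tau)$ and $\nu>0$ let
$$\varphi(t)=t\,(t/B)^\delta,\qquad F_i(z,\nu)=\frac{x_i\psi_i(z)}{\nu}+\varphi(x_i)-1\quad(i=1,\dots,n).\tag{4.2}$$

With $\delta=0$, the equations $F=0$ would read $x_i(\psi_i+\nu)=\nu$, which are the first $n$ equations of the central path. The small exponent $\delta$ raises the products that belong to large variables. It also makes the equations solvable for all parameters and will give the factor $\sqrt n$. We impose no equation on the last product.

**Lemma 4.1.** *For all $\tau,\nu>0$ the system $F((x,\tau),\nu)=0$ has a unique solution $x=x(\tau,\nu)>0$. It depends continuously on $(\tau,\nu)$ and satisfies*
$$\sum\varphi(x_i)\le m+K\frac\tau\nu\|f(0)\|_\infty\,e^Tx .\tag{4.3}$$

**Proof:** Suppose that $x\ge0$ and $F\le0$. The products of the points $x/\tau$ and $0$, multiplied by $\tau^2/\nu$, are at most
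$$1-\varphi(x_i)+(\tau/\nu)\|f(0)\|_\infty x_i .$$
Lemma 2.1 gives (4.3). Since $\varphi$ is superlinear, all such $x$ lie in a bounded set, locally uniformly in $(\tau,\nu)$.

Take a box $[0,\Lambda]^n$ with $\Lambda$ beyond this bound. By Brouwer's theorem, some $x$ equals the projection of $x-F$ onto the box. Since $F_i=-1$ when $x_i=0$, this point satisfies $x>0$ and hence $F\le0$. Thus $x<\Lambda e$, and so $F=0$.

For two solutions $x,x'$, the products of $x/\tau$ and $x'/\tau$ are $\nu/\tau^2$ times
$$(x_i-x_i')\big(1/x_i-1/x_i'-(x_i/B)^\delta+(x_i'/B)^\delta\big).$$
This is negative unless $x_i=x_i'$, so (2.1) forces $x=x'$. Continuity follows from uniqueness and local boundedness. ♦

We call $(x(\tau,\nu),\tau)$ the *center* for $(\tau,\nu)$. In the coordinates $(a,b)=(\ln\tau,\ln\nu)$ we define the continuous function
$$S(a,b)=e^Tx(\tau,\nu)+\tau .$$
We will follow its level set $S=T$. A pair $(z,\nu)>0$ is called *acceptable* if
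$$\|F(z,\nu)\|\le\eta\qquad\text{and}\qquad|e^Tz-T|\le\eta B .$$

**Lemma 4.2.** *If $z>0$, $\tau\le B$ and $e^Tz\ge(1-3\eta)B$, then*
$$\tau+\sum\varphi(x_i)\ge(1-4\eta)B\ge m(1+\eta)+3\eta B .\tag{4.4}$$

**Proof:** We have $\tau\ge\varphi(\tau)$. By convexity of $\varphi$, the left-hand side is at least
$$N\varphi(e^Tz/N)\ge(1-3\eta)B\,(2N)^{-\delta}\ge(1-3\eta)(1-\eta)B .$$
The second inequality in (4.4) follows from $m\le(1-8\eta)B$. ♦

**Lemma 4.3.** *Let $(z,\nu)$ be acceptable and let $c=N/e^Tz$. Then its normalization*
$$(\tilde z,\tilde y)=c\,\big(z,\ \psi(z)+\nu e\big)\tag{4.5}$$
*belongs to $\mathcal N(\beta,e)$. Its gap is $\mu=c\nu$, and $\beta\le N/B\le c\le1$.*

**Proof:** The bounds on $c$ follow from $N\le e^Tz\le(1-\eta)B$. Homogeneity and $z^T\psi(z)=0$ give $\tilde z^T\tilde y=Nc\nu$ and $\tilde y-\psi(\tilde z)=c\nu e$.

Moreover $\tilde z_i\tilde y_i/\mu=c\,w_i$, where $w_i=z_i(\psi_i(z)+\nu)/\nu$. For $i\le n$ we have $x_i\le B$, so
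$$w_i=1+F_i+x_i-\varphi(x_i)\ge1-\eta .$$
For the last product, Lemma 4.2 gives
$$w_N=\tau+\sum\varphi(x_i)-\sum(1+F_i)\ge(1-5\eta)B-n\ge1 .$$
Since $c(1-\eta)\ge N/B\ge\beta$, the lemma follows. ♦

The next lemma is where the condition $\beta<\beta^*$ is used, through the margin $3\eta B$ in (4.4).

**Lemma 4.4.** *Let $(z,\nu)$ be acceptable.*

*(i) For every solution $x^*$ of NCP, $\ \tau\ge3\eta B/(1+Ke^Tx^*)$.*

*(ii) If $(z',\nu)$ is acceptable with the same $\nu$, then $\tau'\ge\eta\tau/K$.*

**Proof:** Put $p_i=1+F_i\in(0,1+\eta]$ and $g_i=(x_i/B)^\delta\in(0,1]$. By (4.2), $\tau f_i(x/\tau)/\nu=p_i/x_i-g_i$.

(i) Let $s^*=f(x^*)$. The products of $x/\tau$ and $x^*$, multiplied by $\tau^2/\nu$, are
$$(x_i-\tau x_i^*)\Big(\frac{p_i}{x_i}-g_i-\frac{\tau s_i^*}{\nu}\Big)\le1+\eta-\varphi(x_i)+\tau x_i^* .$$
Lemma 2.1 gives $\sum\varphi(x_i)\le m(1+\eta)+K\tau e^Tx^*$. Comparison with (4.4) proves (i).

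(ii) We may assume $t=\tau'/\tau\le1$. The products of $x'/\tau'$ and $x/\tau$, multiplied by $\tau'^2/\nu$, are
$$(x_i'-tx_i)\Big(\frac{p_i'}{x_i'}-\frac{tp_i}{x_i}\Big)-(x_i'-tx_i)(g_i'-tg_i).$$
By the inequality of arithmetic and geometric means, the first term is at most $\big(\sqrt{p_i'}-t\sqrt{p_i}\big)^2\le1+\eta$. The rest is at most $-\varphi(x_i')+t(x_i+x_i')$. Lemma 2.1 gives
$$\sum\varphi(x_i')\le m(1+\eta)+2KtB .$$
Since $\tau'\le tB$, inequality (4.4) for $z'$ yields $3\eta B\le3KtB$. ♦

We can now answer the question of the introduction.

**Theorem 4.5.** *Let $n\ge2$, $\kappa\ge0$, $0<\beta<1$ and $r>0$. The following are equivalent.*

*(a) $\beta<\dfrac{n+1}{n+4\kappa(n-1)}$.*

*(b) For every continuous $P_*(\kappa)$-function whose NCP is solvable, $\mathcal N(\beta,r)$ contains a sequence with $\mu\to0$ and $\tau$ bounded away from zero.*

*(c) For every continuous $P_*(\kappa)$-function and every $\bar\mu>0$, the set $\mathcal N(\beta,r)$ contains a continuous path that starts with $\mu\ge\bar\mu$ and along which $\mu\to0$. Along this path $\tau$ is bounded away from zero if NCP is solvable, and $\tau\to0$ otherwise.*

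**Proof:** Clearly (c) implies (b). If (a) fails, then $\kappa>0$, and Theorem 3.1 shows that (b) fails. It remains to derive (c) from (a), and we may take $r=e$.

We first locate the level set $S=T$. If $\tau\ge B$, then $S>T$. On the other hand, fix $\nu_1>0$ and let $\tau\to0$. By (4.3), the centers stay bounded and
$$\limsup\Big(\tau+\sum\varphi(x_i)\Big)\le m,$$
uniformly for $\nu\ge\nu_1$. By Lemma 4.2, $S<T$ for all sufficiently small $\tau$ and all $\nu\ge\nu_1$.

Choose a locally finite triangulation of the half-plane $b\le\ln(\bar\mu/\beta)$, with triangles of diameter at most 1 on each of which $S$ varies by less than $\eta B$. Call a vertex *high* if $S>T$ there, and *low* otherwise. A *door* is an edge with one high and one low end.

Every triangle has zero or two doors. By the previous paragraph, every horizontal strip of finite height meets only finitely many triangles with doors, and the boundary line contains an odd number of doors.

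Enter the half-plane through a boundary door, and leave each triangle by its other door. No triangle is repeated, and a finite walk ends at another boundary door. The finite walks pair up boundary doors, so at least one walk is infinite. Along it $b\to-\infty$.

Join the midpoints of its consecutive doors. On the resulting curve $|S-T|<\eta B$, so the centers are acceptable. By Lemma 4.3 their normalizations form a path in $\mathcal N(\beta,e)$ which starts with $\mu\ge\bar\mu$ and has $\mu\to0$.

If NCP is solvable, Lemma 4.4(i) and $c\ge\beta$ bound the normalized $\tau$ from below. Conversely, if $\tau$ does not tend to zero, then (2.3) and (2.4) show that a subsequence of $x/\tau$ converges to a solution. ♦

We always have $\beta^*>1/(1+4\kappa)$, and $\beta^*\to1/(1+4\kappa)$ as $n\to\infty$. For $\kappa>0$, the largest $\beta$ that works in all dimensions is therefore exactly $1/(1+4\kappa)$.

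## 5. ALGORITHM

We keep the assumptions and the constants of Section 4, with $r=e$. To turn the walk into an algorithm we need a smoothness condition.

**Scaled Lipschitz condition (SLC)**

*The function $f$ is $C^1$ on $R^n_{++}$, and there is a constant $v\ge0$ such that*
$$\big\|X\big(f(x+\Delta x)-f(x)-\nabla f(x)\Delta x\big)\big\|\le v\sum_{i=1}^n\big|\Delta x_i\,(\nabla f(x)\Delta x)_i\big|$$
*whenever $x>0$ and $\|X^{-1}\Delta x\|_\infty\le1/2$.*

This is a variant of the condition of Potra and Ye [12]. Affine functions satisfy it with $v=0$. The condition of [7], stated with the maximum norm and a function $v(\cdot)$, implies it with the constant $\sqrt n\,v(1/2)$.

A nonlinear example is $f_i(x)=(Mx+q)_i+x_i^2$ with any $P_*(\kappa)$-matrix $M$. Lemma 2.1, with $p=0$, $b_i=2x_i\Delta x_i^2$ and $c_i=|\Delta x_i(\nabla f(x)\Delta x)_i|$, shows that it satisfies SLC with $v=K/2$.

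The parameters of the algorithm are
$$\omega=\frac{\eta^{3/2}}{24K(1+v)},\quad\alpha=\frac\omega{10}\sqrt{\frac\delta B},\quad\zeta=3\omega\sqrt{\frac{KB}\delta},\quad L=\Big\lfloor\frac{\eta B}{5\zeta}\Big\rfloor,\quad\ell=L\alpha .\tag{5.1}$$
Here $\omega$ will bound $\|F\|$. In one Newton step, $\alpha$ bounds the change of $\ln\tau$ and $\ln\nu$, and $\zeta$ bounds the change of $e^Tz$. The mesh size is $\ell$.

Since $B\ge Kn/2$ and $n\ge\ln(2N)$, we have $\delta B/K\ge\eta/2$. Hence $\eta B/(5\zeta)\ge24/(15\sqrt2)>1$, and
$$L\ge1,\qquad5L\zeta\le\eta B,\qquad\frac{\eta\delta}{300\sqrt K}\le\ell\le\eta,\qquad K(3+v)\omega\le\frac14 .\tag{5.2}$$

Next we choose the starting point. Let $\xi=B^{\delta/(1+\delta)}$, so that $\varphi(\xi)=1$. Then
$$\frac{n\xi}B=n^{\delta/(1+\delta)}\Big(\frac nB\Big)^{1/(1+\delta)}\le\exp(\eta-7\eta)\le1-4\eta .$$
Therefore $\tau_0:=T-n\xi\ge2\eta B$.

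Let $H\ge1$ be an upper bound for $\|f(te)\|$ on $0\le t\le K/\eta^2$, and put $\nu_0=B^2H/\omega$. For $\eta\tau_0/K\le\tau\le B$ we have $\xi/\tau\le K/\eta^2$, and so
$$\|F((\xi e,\tau),\nu_0)\|=\xi\tau\|f(\xi e/\tau)\|/\nu_0\le\omega .\tag{5.3}$$

A *Newton step* with increments $(\Delta a,\Delta b)$ has two parts. First, replace $z$ by $\exp(\Delta a)z$ and $\nu$ by $\exp(\Delta b)\nu$. Then, at the new values, solve
$$(D+A)h=-F(z,\nu),\qquad D=\mathrm{diag}\big(1+\delta\varphi(x_i)\big),\quad A=\frac1\nu X\nabla f(x/\tau)X,\tag{5.4}$$
and replace $x$ by $x+Xh$. The second part is Newton's method for $X^{-1}F=0$ with $\tau$ and $\nu$ fixed.

We triangulate the half-plane $b\le\ln\nu_0$ using the vertices
$$P_{ij}=(\ln\tau_0+i\ell,\ \ln\nu_0-j\ell),\qquad i,j\text{ integers},\ j\ge0,$$
and cutting all squares by parallel diagonals. Each edge can be traversed by $L$ Newton steps with increments in $\{0,\pm\alpha\}$.

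**Algorithm 5.1**

**I (Initialization)**

Let $0<\varepsilon<1$. Set $z=(\xi e,\tau_0)$, $\nu=\nu_0$ and $P=P_{00}$. Label $P_{i0}$ low for $i\le0$ and high for $i>0$. The current door is the edge $P_{00}P_{10}$, and the current triangle is the one that contains it.

**S (Step)**

Let $P'$ be the vertex of the current triangle opposite the current door. Move from $P$ to $P'$ by $L$ Newton steps with equal increments.

If $P'$ has no label yet, label it high if $e^Tz>T$ and low otherwise.

The new door joins $P'$ to the end of the old door whose label differs from that of $P'$. The new triangle is the one on the other side of the new door. Set $P:=P'$.

**T (Termination)**

If $\nu\le\varepsilon$, stop and return the normalization (4.5). Otherwise go to (S).

The *iterates* of the algorithm are the normalizations of the starting pair and of the pairs obtained after each Newton step.

## 6. GLOBAL CONVERGENCE

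We first estimate the second part of a Newton step. The bound on the direction is the usual one for $P_*(\kappa)$-matrices [5].

**Lemma 6.1.** *Let $(z,\nu)>0$, $e^Tx\le1.1B$ and $\chi:=\|D^{-1/2}F(z,\nu)\|\le2\omega$. Then (5.4) has a unique solution, the point $x^+=x+Xh$ is positive, and*
$$\|F((x^+,\tau),\nu)\|\le K(3+v)\chi^2,\qquad|e^Tx^+-e^Tx|\le1.1\,\chi\sqrt{KB/\delta}.$$

**Proof:** The Jacobian of a $P_*(\kappa)$-function is a $P_*(\kappa)$-matrix [7, Lemma 2.1], and hence so is $A$. Write $\varphi_i=\varphi(x_i)$ and $d_i=1+\delta\varphi_i$.

Any solution of (5.4) satisfies $h_i(Ah)_i=-h_iF_i-d_ih_i^2\le F_i^2/(4d_i)$. The positive products thus sum to at most $\chi^2/4$, and (2.1) gives
$$\sum|h_i(Ah)_i|\le K\chi^2/2,\qquad h^TAh\ge-\kappa\chi^2 .$$
Since $\chi^2=\|D^{1/2}h+D^{-1/2}Ah\|^2\ge h^TDh+2h^TAh$, we obtain
$$\|h\|^2\le h^TDh\le K\chi^2 .\tag{6.1}$$
With a zero right-hand side in (5.4), this argument shows that $D+A$ is nonsingular. Also $\|h\|_\infty\le2\omega\sqrt K\le1/2$, so $x^+>0$.

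By SLC at the point $x/\tau$,
$$x_i\psi_i(x^+,\tau)/\nu=1+F_i-\varphi_i+(Ah)_i+\rho_i,\qquad\|\rho\|\le v\sum|h_i(Ah)_i| .$$
Substituting (5.4), we get
$$F_i((x^+,\tau),\nu)=-h_i^2+(1+h_i)\Big[\varphi_i\big((1+h_i)^\delta-1-\delta h_i\big)+\rho_i\Big].$$
Taylor's formula gives $|(1+h_i)^\delta-1-\delta h_i|\le2\delta h_i^2$. Hence
$$\|F((x^+,\tau),\nu)\|\le3h^TDh+\tfrac32\|\rho\|\le K(3+v)\chi^2 .$$

Finally, by concavity of $t^{1-\delta}$ and $n^\delta\le\exp(1/16)$,
$$\sum\frac{x_i^2}{d_i}\le\frac{B^\delta}\delta\sum x_i^{1-\delta}\le\frac{(nB)^\delta(1.1B)^{1-\delta}}\delta\le\frac{1.21B}\delta .$$
The Cauchy–Schwarz inequality and (6.1) give the bound on $e^Tx^+-e^Tx=x^Th$. ♦

**Lemma 6.2.** *Let $(z,\nu)>0$ and $\|F(z,\nu)\|\le\omega$.*

*(i) If $e^Tz\le B$, a Newton step with $|\Delta a|,|\Delta b|\le\alpha$ preserves $z>0$ and $\|F\|\le\omega$, and it changes $e^Tz$ by at most $\zeta$.*

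*(ii) If $e^Tx\le B$, then $|e^Tz-S(\ln\tau,\ln\nu)|\le\zeta$.*

**Proof:** (i) Put $\lambda=\exp(2\Delta a-\Delta b)$ and $\lambda'=\exp((1+\delta)\Delta a)$. By homogeneity, the first part of the step replaces $F_i$ and $d_i$ by
$$F_i'=\lambda F_i+(\lambda-1)+(\lambda'-\lambda)\varphi_i,\qquad d_i'=1+\delta\lambda'\varphi_i .$$
Since $\alpha<10^{-3}$,
$$|F_i'|\le1.1|F_i|+4\alpha(1+\varphi_i),\qquad d_i'\ge\max\{1,\ 0.9\,\delta(1+\varphi_i)\}.$$
Also $\sum(1+\varphi_i)\le n+B\le2B$. Thus, at the rescaled point,
$$\chi\le1.1\,\omega+4\alpha\sqrt{2B/(0.9\,\delta)}\le2\omega .$$
Lemma 6.1 and (5.2) give $\|F\|\le4K(3+v)\omega^2\le\omega$ after the step. The total change of $e^Tz$ is at most
$$2\alpha B+2.2\,\omega\sqrt{KB/\delta}\le\zeta .$$

(ii) Repeat Newton steps with zero increments. By Lemma 6.1 and induction, $\|F\|\le4^{-k}\omega$ after $k$ steps, and the total change of $e^Tx$ is at most
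$$\tfrac43\cdot1.1\,\omega\sqrt{KB/\delta}\le\zeta\le0.1B .$$
This keeps Lemma 6.1 applicable. By (6.1) the points converge, and their limit is the unique center. ♦

**Lemma 6.3.** *Algorithm 5.1 is well defined and never enters a triangle twice. The starting pair and the pairs obtained after each Newton step are acceptable.*

**Proof:** Call a label *correct* if $S\ge T-\zeta$ at a high vertex, or $S\le T+\zeta$ at a low vertex. Lemma 6.2(ii) and (5.3) show that the initial label of $P_{i0}$ is correct whenever its $\tau$ lies in $[\eta\tau_0/K,B]$.

We prove by induction that at the beginning of each step (S),
$$\|F(z,\nu)\|\le\omega,\qquad|e^Tz-T|\le3L\zeta,\tag{6.2}$$
and both ends of the current door are labeled correctly. This is true initially, because $e^Tz=T$ and $\tau_0\exp(\ell)\le B$.

By Lemma 6.2(i), the $L$ Newton steps to $P'$ keep $\|F\|\le\omega$ and $|e^Tz-T|\le4L\zeta\le\eta B$. Their results are therefore acceptable.

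A label assigned in this or an earlier step (S) is correct by Lemma 6.2(ii). If $P'$ is in the top row, compare the current pair with the starting pair. Lemma 4.4(ii) gives $\tau\in[\eta\tau_0/K,B]$, so the label of $P'$ is correct in this case too.

Let $Q$ be the other end of the new door, and let $z$ be the point computed at $P'$. A further $L$ Newton steps from $P'$ to $Q$ would keep $|e^Tz-T|\le5L\zeta\le\eta B$. Hence Lemma 6.2 gives
$$|e^Tz-S(P')|\le\zeta,\qquad|e^Tz-S(Q)|\le(L+1)\zeta .$$
One of $P',Q$ is high and the other is low. Therefore $|e^Tz-T|\le(L+2)\zeta\le3L\zeta$, which restores (6.2).

Finally, labels never change, each visited triangle has exactly two doors, and the initial door is the only one on the boundary. The walk therefore starts at a node of degree one in a graph of maximum degree two, and it never turns back. So it neither repeats a triangle nor leaves the half-plane. ♦

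It remains to count the triangles. Lemma 4.4(ii) confines them to a region of bounded width.

**Theorem 6.4.** *Let $n\ge2$, let $f$ be a continuous $P_*(\kappa)$-function satisfying SLC, and let $0<\beta<\min\{1,\beta^*\}$. All iterates of Algorithm 5.1 belong to $\mathcal N(\beta,e)$. The algorithm stops at a point with $\mu\le\varepsilon$ after*
$$O\Big(\frac{(1+v)(1+4\kappa)^2}{\eta^4}\ \sqrt n\,\ln^{3/2}n\ \ln\frac{1+4\kappa}\eta\ \ln\frac{\nu_0}\varepsilon\Big)\tag{6.3}$$
*Newton steps, where $\eta$ is defined in (4.1) and the implied constant is absolute. If $x^*$ is any solution of NCP, then every iterate satisfies*
$$\tau\ge\frac{3\eta(n+1)}{1+(1+4\kappa)e^Tx^*} .\tag{6.4}$$

**Proof:** Membership in $\mathcal N(\beta,e)$ and the inequality $\mu\le\nu$ follow from Lemmas 6.3 and 4.3. Inequality (6.4) follows from Lemma 4.4(i) and $c\ge N/B$.

Every visited vertex carries an acceptable pair. By Lemma 4.4(ii), each row contains at most $1+\ell^{-1}\ln(K/\eta)$ visited vertices. At most $2+\ell^{-1}\ln(\nu_0/\varepsilon)$ rows are reached before termination.

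Each step (S) uses a new triangle and visits one of its vertices, and a vertex belongs to at most six triangles. The number of Newton steps is therefore at most
$$6L\Big(1+\frac{\ln(K/\eta)}\ell\Big)\Big(2+\frac{\ln(\nu_0/\varepsilon)}\ell\Big)=O\Big(\frac{\ln(K/\eta)\,\ln(\nu_0/\varepsilon)}{\alpha\ell}\Big).$$
By (5.1), (5.2) and $B\le3Kn$,
$$\frac1{\alpha\ell}\le\frac{3000\sqrt{KB}}{\omega\,\eta\,\delta^{3/2}}=O\big((1+v)K^2\eta^{-4}\sqrt n\,\ln^{3/2}n\big).\qquad ♦$$

The initial gap lies between $\nu_0/(3K)$ and $\nu_0$, and $\ln\nu_0=O(\ln(KnH(1+v)/\eta))$. For $\beta\le\frac12\min\{1,\beta^*\}$ we have $\eta=1/16$, which gives the bound quoted in the introduction.

If NCP is solvable, (2.4) and (6.4) turn the output into an approximate solution. The size of a solution enters the number of steps only through a logarithm, and it need not be known, since the accuracy in (2.4) can be checked at each iterate. Without any assumption of solvability, an iterate with small $\tau$ proves through (6.4) that no solution of moderate size exists.

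Algorithm 5.1 needs upper bounds for $\kappa$, $v$ and $H$. It stays in the neighborhood used in [7], but its steps are short and its gap need not decrease monotonically. We have not shown that the search direction of [7] succeeds for $\beta<\beta^*$. For $\beta\ge\beta^*$ and positive residuals, Theorem 3.1 shows that no choice of direction or stepsize succeeds on all $P_*(\kappa)$-problems.

## REFERENCES

[1] Allgower, E.L., and Georg, K., *Numerical Continuation Methods: An Introduction*, Springer, 1990.

[2] Andersen, E.D., and Ye, Y., "On a homogeneous algorithm for the monotone complementarity problem", *Mathematical Programming*, 84 (1999) 375–399.

[3] Eaves, B.C., "Homotopies for computation of fixed points", *Mathematical Programming*, 3 (1972) 1–22.

[4] Jansen, B., Roos, C., Terlaky, T., and Yoshise, A., "Polynomiality of primal-dual affine scaling algorithms for nonlinear complementarity problems", *Mathematical Programming*, 78 (1997) 315–345.

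[5] Kojima, M., Megiddo, N., Noma, T., and Yoshise, A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

[6] Lee, J., and Yun, S., "Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations", arXiv:2612.43763.

[7] Lešaja, G., "Long-step homogeneous interior-point algorithm for the $P_*$-nonlinear complementarity problems", *Yugoslav Journal of Operations Research*, 12 (2002) 17–48.

[8] Ma, H., Végh, L.A., and Vladu, A., "Newton steps are faster for linear complementarity problems", arXiv:2611.07815.

[9] Mądry, A., "Navigating central path with electrical flows: from flows to matchings, and back", *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science*, 2013, 253–262.

[10] Mizuno, S., Todd, M.J., and Ye, Y., "A surface of analytic centers and primal-dual infeasible-interior-point algorithms for linear programming", *Mathematics of Operations Research*, 20 (1995) 135–162.

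[11] Nemirovski, A.S., and Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] Potra, F.A., and Ye, Y., "Interior-point methods for nonlinear complementarity problems", *Journal of Optimization Theory and Applications*, 88 (1996) 617–642.

[13] Ye, Y., Todd, M.J., and Mizuno, S., "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm", *Mathematics of Operations Research*, 19 (1994) 53–67.

[14] Yoshise, A., "A homogeneous model for $P_0$ and $P_*$ nonlinear complementarity problems", preprint, University of Tsukuba, 2003.

[15] Zhao, Y.B., and Li, D., "On a new homotopy continuation trajectory for nonlinear complementarity problems", *Mathematics of Operations Research*, 26 (2001) 119–146.
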